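# Accuracy of Two Three-term Recurrences after Residual Peaks

Claude

*Autonomous unpublished manuscript*

**Abstract**

One large intermediate iterate can ruin the final accuracy of a Krylov space solver built on three two-term recurrences. Existing analyses suggest that two three-term recurrences fare even worse. We show that they can recover. For arbitrary coefficients we bound the gap between the recursive and true residuals independently of the size of earlier peaks, provided the system matrix and a scaled rectangular tridiagonal matrix are well conditioned relative to the precision.

For unpreconditioned three-term conjugate gradients on a symmetric matrix, definite or not, the bound becomes a priori. Let $\kappa$ be the condition number, $\epsilon$ the unit roundoff, and $n$ the first step at which the relative recursive residual is at most $\epsilon$. Then the relative error is $O(n\kappa\epsilon)$, however small the pivots were. We assume that there is no overflow or underflow and that $n^2\kappa\epsilon$ is small, with constants depending on the dimension. Such a step exists if $\kappa^3\epsilon\ln^2(1/\epsilon)$ is small. On a system with $\kappa<3$, the three-term form gives full accuracy, while the Hestenes–Stiefel and Rutishauser forms stop with a zero recursive residual and a relative error above $0.7$.

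**Keywords**

Krylov space method, three-term recurrence, conjugate gradients, symmetric indefinite system, pivot breakdown, forward stability, roundoff

## 1 Introduction

Let $Ax=b$ be a real nonsingular system of order $N$, with $b\ne0$. The Chebyshev iteration and the three-term forms of the conjugate gradient (CG) and biconjugate gradient (BiCG) methods generate residuals and iterates by

$$r_{j+1}:=(Ar_j-r_j\alpha_j-r_{j-1}\beta_{j-1})/\gamma_j, \tag{1.1}$$

$$x_{j+1}:=-(r_j+x_j\alpha_j+x_{j-1}\beta_{j-1})/\gamma_j, \tag{1.2}$$

$$\gamma_j:=-(\alpha_j+\beta_{j-1}),\qquad \beta_{-1}:=0. \tag{1.3}$$

We take $x_0=0$ and $r_0=b$ throughout. CG and BiCG are more often programmed with three two-term recurrences,

$$r_{j+1}:=r_j-Ap_j\omega_j,\qquad x_{j+1}:=x_j+p_j\omega_j,\qquad p_{j+1}:=r_{j+1}+p_j\psi_j, \tag{1.4}$$

where $p_0=r_0$. In both forms, roundoff opens a gap $f_k\equiv b-Ax_k-r_k$ between the true and recursive residuals.

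If $A$ is indefinite or nonsymmetric, a pivot $\gamma_j$ can be tiny even though $A$ is well conditioned. Then $r_{j+1}$ and $x_{j+1}$ can be huge, and we speak of a *peak*. Greenbaum [9] bounded the gap of (1.4) by a multiple of $\epsilon\|A\|$ times the largest iterate norm.

Gutknecht, Paige and Strakoš [12], see also [13], showed that in (1.1)–(1.2) comparable local errors are further multiplied by products of the ratios $\beta_{i-1}/\gamma_i$. They argued that accuracy, once lost, will almost certainly not return [12, §5]. Their analysis remains the standard reason for preferring (1.4); see [2, 3].

We ask whether the three-term recurrences really do remember a peak. Under a condition on the precision, they do not. The products in [12] can have both signs, and their sum is small precisely at the steps where the iterate is large. Theorem 1 proves this for arbitrary coefficients, in terms of the conditioning of $A$ and of a scaled matrix of these coefficients.

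Theorem 2 treats CG for any nonsingular symmetric $A$. Let $\kappa=\|A\|\|A^{-1}\|$, and let $\mu$ and $\nu$ be the rounding constants for matrix-vector products and coefficients, defined in (3.1) and (6.2). Suppose that $n$ is the first step with $\|r_n\|\le\epsilon\|b\|$, that $1000\,n^2\nu\epsilon\kappa\le1$, and that there is no overflow or underflow. Then

$$\|x-x_n\|\le(154\,n+2\mu\sqrt n\,)\,\epsilon\kappa\,\|x\|. \tag{1.5}$$

There is no hypothesis on the size of the pivots, and an exactly zero pivot may simply be perturbed. Section 7 shows that no bound of this kind holds for (1.4) or for Rutishauser's variant.

Small pivots are usually avoided by changing the algorithm, as in SYMMLQ and MINRES [18, 19] or in composite step methods [1]. An unnormalized form of the three-term recurrences is known to avoid pivot breakdown algebraically [11, 7]. Finite precision results for the Lanczos process on indefinite systems [10, 17] concern the solution defined by the computed tridiagonal matrix, and do not cover the recurrence (1.2).

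The closest analysis we know is that of van den Eshof and Sleijpen [6]. They express the gap caused by inexact matrix-vector products through the inverse of the tridiagonal matrix, including for three-term methods and indefinite matrices. We treat the errors in (1.1) in the same way. What is new here is the control of the errors in (1.2), which are proportional to the iterates and which [12] identifies as the source of the trouble.

For positive definite $A$, Woźniakowski [20] proved forward stability of the Chebyshev iteration. The report [12, §9.2] announces, without supplying the proof, that the error bound for three-term CG is no worse than for two-term CG. Up to constants and under our precision condition, this is the definite case of (1.5).

## 2 Background theory

This section concerns only the coefficients. We assume (1.3) and $\gamma_0,\dots,\gamma_{n-1}\ne0$. Indices start at $0$, the $e_j$ are unit coordinate vectors, and short vectors are padded with zeros. Norms are Euclidean or spectral unless marked $F$ for Frobenius.

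### 2.1 Deriving the multipliers from the tridiagonal matrix

For $1\le k\le n$ let $\underline T_k$ be the $(k+1)\times k$ tridiagonal matrix whose column $j$ holds $\beta_{j-1},\alpha_j,\gamma_j$ in rows $j-1,j,j+1$. Let $T_k$ consist of its first $k$ rows.

The matrix $\underline T_k$ has full column rank, and its column sums vanish by (1.3). Hence $T_kz=0$ implies $\underline T_kz=0$, so $T_k$ is nonsingular. The column sums also give

$$\underline T_kT_k^{-1}e_j=e_j-e_k,\qquad 0\le j<k. \tag{2.1}$$

Define the *multipliers* $t^{(k)}\equiv T_k^{-1}e_0$, and put $t^{(0)}\equiv0$. By (2.1), $\underline T_k(t^{(k)}-t^{(j)})=e_j-e_k$, so that $T_k^{-1}e_j=t^{(k)}-t^{(j)}$. Since $t_i^{(j)}=0$ for $i\ge j$,

$$(T_k^{-1})_{ij}=t_i^{(k)},\qquad 0\le j\le i<k. \tag{2.2}$$

Thus each multiplier fills a whole row of the lower triangle of $T_k^{-1}$. The triangular factorization used in [12] writes the same number as

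$$t_j^{(k)}=-\frac1{\gamma_j}\sum_{l=j}^{k-1}\ \prod_{i=j+1}^{l}\frac{\beta_{i-1}}{\gamma_i}. \tag{2.3}$$

We work with (2.2), because it retains the cancellation in this sum.

### 2.2 Scaling out the peaks

Choose weights $\rho_0,\dots,\rho_{n-1}>0$ and $\rho_n\ge0$. They will be the residual norms or slightly larger numbers. Put

$$\underline J_k\equiv\operatorname{diag}(\rho_0,\dots,\rho_k)\,\underline T_k\,\operatorname{diag}(\rho_0,\dots,\rho_{k-1})^{-1},$$

and let $J_k$ consist of its first $k$ rows. Define

$$\chi_k\equiv\Big(1+\sum_{j<k}\frac{\rho_k^2}{\rho_j^2}\Big)^{1/2},\qquad m_k\equiv\sqrt{k(k-1+\chi_k^2)}\le k\chi_k. \tag{2.4}$$

The number $\chi_k$ is large when step $k$ is itself a peak. In exact CG it is the ratio of the CG and MINRES residual norms [5]. An earlier peak only makes it smaller. Note that

$$\chi_{j-1}\,\rho_j/\rho_{j-1}=(\chi_j^2-1)^{1/2}\le\chi_j. \tag{2.5}$$

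After scaling, (2.1) and (2.2) become

$$\underline J_kJ_k^{-1}e_j=e_j-\frac{\rho_k}{\rho_j}e_k,\qquad (J_k^{-1})_{ij}=t_i^{(k)}\frac{\rho_i}{\rho_j}\quad(j\le i). \tag{2.6}$$

Suppose $\sigma_{\min}(\underline J_n)\ge\sigma>0$. Then also $\sigma_{\min}(\underline J_k)\ge\sigma$, and (2.6) gives

$$\sum_{i<k}\big(t_i^{(k)}\chi_i\big)^2\le\|J_k^{-1}\|_F^2\le\frac{\|\underline J_kJ_k^{-1}\|_F^2}{\sigma^2}=\frac{k-1+\chi_k^2}{\sigma^2}.$$

By the Cauchy–Schwarz inequality,

$$\sum_{i<k}|t_i^{(k)}|\,\chi_i\le m_k/\sigma. \tag{2.7}$$

This is the central estimate. It says that the multiplier of a step decreases at least in inverse proportion to the height $\chi_i$ of that step.

We also need $y^{(k)}\equiv\rho_0J_k^{-1}e_0$. By (2.6) its entries are $t_i^{(k)}\rho_i$, and

$$\underline J_ky^{(k)}=\rho_0e_0-\rho_ke_k,\qquad \sum_{i<k}|t_i^{(k)}|\,\rho_i\le\sqrt k\,\|y^{(k)}\|. \tag{2.8}$$

## 3 Local roundoff

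From now on $r_j,x_j,\alpha_j,\beta_j$ are computed quantities. We exclude overflow and underflow, and assume that each scalar operation has relative error at most $\epsilon$. For products with $A$ we assume

$$\|\mathrm{fl}(Av)-Av\|\le\mu\epsilon\|A\|\|v\|,\qquad \mu\ge1,\quad \mu\epsilon\le10^{-3}. \tag{3.1}$$

We keep the symbol $\gamma_j$ for the *exact* value of $-(\alpha_j+\beta_{j-1})$, so Section 2 applies without error terms. The machine divides by the rounded value $\tilde\gamma_j$, and we charge this rounding to the vectors:

$$\begin{aligned}
r_{j+1}\gamma_j&=Ar_j-r_j\alpha_j-r_{j-1}\beta_{j-1}+g_j,\\
x_{j+1}\gamma_j&=-(r_j+x_j\alpha_j+x_{j-1}\beta_{j-1})+h_j.
\end{aligned} \tag{3.2}$$

Apart from (3.1), each term meets at most five roundings: one multiplication, two additions, one division, and the rounding of $\gamma_j$. Their combined relative effect is at most $5\epsilon/(1-5\epsilon)\le5.1\epsilon$. Therefore

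$$\|g_j\|\le\epsilon\big[(\mu+6)\|A\|\|r_j\|+6|\alpha_j|\|r_j\|+6|\beta_{j-1}|\|r_{j-1}\|\big], \tag{3.3}$$

$$\|h_j\|\le6\epsilon\big[\|r_j\|+|\alpha_j|\|x_j\|+|\beta_{j-1}|\|x_{j-1}\|\big]. \tag{3.4}$$

No terms of order $\epsilon^2$ are dropped, here or below. This matters because a peak may exceed $1/\epsilon$.

## 4 The difference between the recursive and true residuals

We bound

$$d_k\equiv A^{-1}f_k=x-x_k-A^{-1}r_k,$$

which controls both the gap and the error. We have $d_0=0$, and (3.2) with (1.3) gives

$$d_{j+1}\gamma_j+d_j\alpha_j+d_{j-1}\beta_{j-1}=-s_j,\qquad s_j\equiv h_j+A^{-1}g_j.$$

In matrix form, $[d_0,\dots,d_k]\,\underline T_k=-[s_0,\dots,s_{k-1}]$. Multiplying by $t^{(k)}$ and using (2.1), we recover the gap formula of [12] in the form

$$d_k=\sum_{j<k}s_j\,t_j^{(k)}. \tag{4.1}$$

Now take weights with $\rho_j\ge\|r_j\|$, and positive numbers $a,\sigma,\xi$ such that

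$$\|A\|\le a,\qquad|\alpha_j|\le a,\qquad|\beta_{j-1}|\rho_{j-1}\le a\rho_j\qquad(j<n), \tag{4.2}$$

$$\sigma_{\min}(A)\ge\sigma,\qquad\sigma_{\min}(\underline J_n)\ge\sigma, \tag{4.3}$$

$$\|x\|\le\xi,\qquad\|y^{(k)}\|\le\xi+\rho_k/\sigma\qquad(1\le k\le n). \tag{4.4}$$

Such numbers always exist. Indeed, (2.8) gives $y^{(k)}=\underline J_n^+(\rho_0e_0-\rho_ke_k)$, so one may take

$$a=\max(\|A\|,\|\underline J_n\|),\quad \sigma^{-1}=\max(\|A^{-1}\|,\|\underline J_n^+\|),\quad \xi=\max(\|x\|,\rho_0\|\underline J_n^+e_0\|). \tag{4.5}$$

Put $K\equiv a/\sigma\ge1$. Our only restriction is

$$\epsilon K\big[24n+(\mu+48)\sqrt n\,\big]\le1. \tag{4.6}$$

Let $\Xi_j\equiv\chi_j\xi+\rho_j/\sigma$. We prove by induction that $\|d_j\|\le\Xi_j$. This is clear for $j=0$. Suppose it holds for all $j<k$, where $k\le n$. For these $j$,

$$\|x_j\|\le\|x\|+\|A^{-1}r_j\|+\|d_j\|\le2\Xi_j.$$

For $j\ge1$, (4.2) and (2.5) give

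$$|\beta_{j-1}|\,\Xi_{j-1}\le a\,\frac{\rho_j}{\rho_{j-1}}\,\Xi_{j-1}\le a\,\Xi_j.$$

Inserting these bounds in (3.3) and (3.4), we find

$$\|A^{-1}g_j\|\le(\mu+18)\,\epsilon K\rho_j,\qquad
\|h_j\|\le6\epsilon(\rho_j+4a\Xi_j)\le\epsilon\,(24a\xi\chi_j+30K\rho_j).$$

Hence

$$\|s_j\|\le\epsilon\big[24a\xi\,\chi_j+(\mu+48)K\rho_j\big].$$

The local error may be enormous, but only through $\chi_j$ and $\rho_j$, and these are the factors absorbed by (2.7) and (2.8). With (4.1) and (4.4) we obtain

$$\|d_k\|\le\epsilon K\Big[24\,m_k\,\xi+(\mu+48)\sqrt k\,\big(\xi+\rho_k/\sigma\big)\Big]. \tag{4.7}$$

Since $m_k\le n\chi_k$ and $\chi_k\ge1$, condition (4.6) makes the right side at most $\Xi_k$. This completes the induction and proves the following result.

**Theorem 1.** *Let $A$ be nonsingular. Let $n$ steps of (1.1)–(1.3) be performed in the arithmetic of Section 3, with any coefficients for which $\gamma_0,\dots,\gamma_{n-1}\ne0$. Choose weights as in Section 2.2 with $\rho_j\ge\|r_j\|$, and suppose that (4.2)–(4.4) and (4.6) hold. Then (4.7) holds for $1\le k\le n$. If $\rho_k\le\rho_j$ for all $j<k$, then $m_k\le\sqrt2\,k$ in this bound.*

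## 5 Comparison with three two-term recurrences

Take $\rho_j=\|r_j\|$, and let $k$ be a step at which the residual norm reaches a new minimum with $\|r_k\|\le\sigma\xi$. Apart from constants depending on $\mu$, Greenbaum's first order bound [9] and Theorem 1 read

$$\text{two-term:}\quad\|f_k\|\lesssim k\epsilon\|A\|\max\big(\|x\|,\max_{j\le k}\|x_j\|\big),\qquad\quad
\text{three-term:}\quad\|f_k\|\lesssim k\epsilon\|A\|\,K\xi .$$

The first bound depends on the largest iterate and the second on a condition number. For positive definite CG the exact iterates satisfy $\|x_j\|\le\|x\|$, so the first bound is the better one, in agreement with the experiments in [12]. For sufficiently high peaks the second is better.

The reason is that in (1.4) every local error enters every later gap with weight one. In (4.1) the weight $t_j^{(k)}$ changes with $k$. For positive definite CG the terms of (2.3) have one sign, so its modulus can only grow. For indefinite CG it can shrink again.

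The quantities in (4.5) do not conceal the peaks. A peak reflects near singularity of a *square* matrix $J_j$, whereas (4.5) involves only the *rectangular* matrix $\underline J_n$. For BiCG this is, up to signs, the matrix of the QMR least squares problem. It can be ill conditioned, for instance near a breakdown of the underlying Lanczos process, and so Theorem 1 is an a posteriori result in general. For symmetric $A$ we now bound $K$ and $\xi$ in advance.

## 6 A particular case: conjugate gradients for symmetric matrices

Let $A$ be symmetric and nonsingular. The CG coefficients are

$$\alpha_j:=\frac{r_j^TAr_j}{r_j^Tr_j},\qquad\beta_j:=\gamma_j\,\frac{r_{j+1}^Tr_{j+1}}{r_j^Tr_j}. \tag{6.1}$$

We add one rule, borrowed from the treatment of zero pivots in Sturm sequence counts. *If $\alpha_j+\beta_{j-1}=0$, replace $\alpha_j$ by any other machine number within $3\epsilon\|A\|$ of it.* The iteration can then continue as long as $r_j\ne0$.

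Suppose $r_0,\dots,r_{n-1}\ne0$. Of the computed coefficients we use only that, for $j<n$ and some $\nu\ge\mu+20$,

$$\Big|\alpha_j-\frac{r_j^TAr_j}{r_j^Tr_j}\Big|\le\nu\epsilon\|A\|,\qquad
\beta_j=\gamma_j\frac{\|r_{j+1}\|^2}{\|r_j\|^2}(1+\theta_j),\quad|\theta_j|\le\nu\epsilon. \tag{6.2}$$

Our precision condition is

$$1000\,n^2\nu\epsilon\kappa\le1. \tag{6.3}$$

With ordinary inner products, the leading constants in (6.2) are $\mu+2N+4$ and $2N+3$, the zero pivot rule included. Under (6.3), the value $\nu=2\mu+4N+20$ also covers all higher order terms.

### 6.1 Conjugate gradients: the computed tridiagonal matrix

Choose $\rho_0\equiv1.01\|b\|$ and $\rho_{j+1}\equiv\rho_j(\beta_j/\gamma_j)^{1/2}$. Then $\rho_j=1.01\|r_j\|\prod_{i<j}(1+\theta_i)^{1/2}$, and $n\nu\epsilon\le10^{-3}$ gives

$$\|r_j\|\le\rho_j\le1.02\,\|r_j\|,\qquad 0\le j\le n. \tag{6.4}$$

With these weights $J_n$ is exactly symmetric. Its diagonal entries are $\alpha_j$, and the off-diagonal entries of $\underline J\equiv\underline J_n$ are $\eta_j\equiv\gamma_j\rho_{j+1}/\rho_j$. Set $\eta_{-1}=0$ and

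$$a\equiv\max_{j<n}\max(\|A\|,|\alpha_j|,|\eta_j|),\qquad u\equiv\nu\epsilon a.$$

Then (4.2) holds. Let $v_j\equiv r_j/\|r_j\|$. If $r_n=0$, then $\eta_{n-1}=0$ and we take any unit vector for $v_n$.

Divide the first equation of (3.2) by $\|r_j\|$. The coefficients of $v_{j+1}$ and $v_{j-1}$ become $\eta_j(1+\theta_j)^{-1/2}$ and $\eta_{j-1}(1+\theta_{j-1})^{1/2}$. They differ from $\eta_j$ and $\eta_{j-1}$ by at most $0.51u$ each, and $\|g_j\|/\|r_j\|\le u$ by (3.3). Hence

$$Av_j=v_{j-1}\eta_{j-1}+v_j\alpha_j+v_{j+1}\eta_j+z_j,\qquad\|z_j\|\le2.1u. \tag{6.5}$$

This is a perturbed Lanczos recurrence whose error bound does not involve the size of the pivots. Put $\pi_j\equiv\eta_jv_j^Tv_{j+1}$ and $\pi_{-1}\equiv0$. Multiplying (6.5) by $v_j^T$ and using (6.2) gives $|\pi_j+\pi_{j-1}|\le3.1u$, so

$$|\pi_j|\le3.1\,nu,\qquad j<n. \tag{6.6}$$

The $v_j$ may be far from orthogonal. We therefore realize $\underline J$ by an exact Lanczos process for a larger matrix, in the sense of Greenbaum [8]. The construction below is due to Chen [4, §5] and rests on identities of Paige [15, 16]; see also [14]. We include it because Chen's theorem is stated for a different algorithm, and we need explicit constants for (6.5)–(6.6).

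Let $\bar V\equiv[v_0,\dots,v_n]$, and write $\bar V^T\bar V=I+\bar U+\bar U^T$ with $\bar U$ strictly upper triangular. Define

$$\bar C\equiv(I+\bar U)^{-1},\qquad\bar S\equiv I-\bar C,\qquad\bar W\equiv\bar V\bar C.$$

Let $V,W$ be the first $n$ columns of $\bar V,\bar W$, and let $U,C,S$ be the leading $n\times n$ blocks of $\bar U,\bar C,\bar S$. Then $W=VC$, and (6.5) reads $AV=\bar V\underline J+Z$ with $\|Z\|\le2.1\sqrt n\,u$.

The matrix $M\equiv\underline JU-\bar U\underline J$ vanishes below its diagonal, and $M_{jj}=\pi_{j-1}-\pi_j$. For $i<j$, substituting (6.5) in $v_j^TAv_i=v_i^TAv_j$ gives $M_{ij}=v_i^Tz_j-v_j^Tz_i$. We bound the diagonal by (6.6) and the rest in the Frobenius norm:

$$\|M\|\le6.2\,nu+4.2\,nu/\sqrt2\le10\,nu.$$

Next,

$$\bar W^T\bar W=\bar C+\bar C^T-\bar C^T\bar C=I-\bar S^T\bar S.$$

Hence $\|\bar W\|\le1$, $\|\bar S\|\le1$ and $\|\bar C\|\le2$. Let $\bar Q$ be the matrix obtained by stacking the blocks $\bar W\bar S^l$, $l=0,\dots,n$. Since $\bar S^{n+1}=0$, a telescoping sum gives $\bar Q^T\bar Q=I$. The first column $q_0$ of $\bar Q$ is $v_0$ padded with zeros. The first $n$ columns form a matrix $Q$ with blocks $WS^l$.

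The definition of $M$ gives $\bar C\underline J-\underline JC=\bar CMC$, and therefore

$$\underline JS-\bar S\underline J=\bar CMC,\qquad AW-\bar W\underline J=(Z-\bar WM)C.$$

Put $\mathcal A\equiv I_{n+1}\otimes A$ and $E\equiv\mathcal AQ-\bar Q\underline J$. Block $l$ of $E$ equals

$$(Z-\bar WM)CS^l+\sum_{i=0}^{l-1}\bar W\bar S^{\,l-1-i}(\bar CMC)S^i.$$

The first term vanishes for $l=n$. For fixed $i$, the factors $\bar W\bar S^{\,l-1-i}$ are distinct blocks of $\bar Q$, so their stack has norm at most one. Thus

$$\|E\|\le2\sqrt n\,(\|Z\|+\|M\|)+4n\|M\|\le65\,n^2u.$$

Because $Q^TE=Q^T\mathcal AQ-J_n$ is symmetric, so is

$$B\equiv\mathcal A-EQ^T-QE^T(I-QQ^T).$$

It satisfies $BQ=\bar Q\underline J$ and $\|B-\mathcal A\|\le130\,n^2\nu\epsilon a\le0.13a$. Every entry of $\underline J$ is at most $\|B\|$ in modulus. Hence $a\le\|A\|+0.13a$, and so $a\le1.15\|A\|$. Altogether,

$$BQ=\bar Q\underline J,\qquad\|B-\mathcal A\|\le\delta\equiv150\,n^2\nu\epsilon\|A\|\le0.15\,\sigma_{\min}(A). \tag{6.7}$$

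### 6.2 Conjugate gradients: accuracy and termination

By (6.7), condition (4.3) holds with $\sigma=0.85\,\sigma_{\min}(A)$, and then $K\le1.36\kappa$.

Let $q_k$ be column $k$ of $\bar Q$. From (2.8) and (6.7), $BQy^{(k)}=\rho_0q_0-\rho_kq_k$. Also $\|B^{-1}q_0\|\le\|\mathcal A^{-1}q_0\|/0.85$ and $\rho_0\|\mathcal A^{-1}q_0\|=1.01\|x\|$. Therefore

$$\|y^{(k)}\|\le1.19\|x\|+\rho_k/\sigma,$$

which gives (4.4) with $\xi=1.19\|x\|$. Finally, (4.6) follows from (6.3), because $\mu+72\le4\nu$. All hypotheses of Theorem 1 are now verified.

We measure the height of the current residual by

$$P_k\equiv\max\Big(1,\ \max_{j<k}\frac{\|r_k\|}{\|r_j\|}\Big).$$

By (2.4) and (6.4), $m_k\le1.43\,kP_k$. Substitution in (4.7) yields

$$\|A^{-1}f_k\|\le\epsilon\kappa\Big[56\,kP_k\|x\|+2(\mu+48)\sqrt k\,\big(\|x\|+\|A^{-1}\|\|r_k\|\big)\Big]. \tag{6.8}$$

At the first step that meets any given tolerance on $\|r_k\|$, we have $P_k=1$. Since $2(\mu+48)\sqrt k\,\epsilon\kappa\le0.006$, it follows at such a step that

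$$\|x-x_k\|\le1.01\,\|A^{-1}\|\|r_k\|+(152\,k+2\mu\sqrt k\,)\,\epsilon\kappa\|x\|. \tag{6.9}$$

It remains to show that the recursive residual becomes small. We use the relation between Galerkin and minimal residuals, as in [5, 10]. Suppose $r_n\ne0$, and let $w\equiv(1/\rho_0,\dots,1/\rho_n)^T$. The zero column sums of $\underline T_n$ give $w^T\underline J=0$.

Let $\varphi$ be a polynomial of degree at most $n$ with $\varphi(0)=1$. By (6.7), $\varphi(B)q_0=\bar Q(e_0-\underline Jz)$ for some vector $z$. Hence

$$1/\rho_0=w^T(e_0-\underline Jz)\le\|w\|\,\|\varphi(B)\|.$$

Since $\|w\|\le\sqrt{n+1}/\min_j\rho_j$, we get

$$\min_{j\le n}\|r_j\|\le1.01\sqrt{n+1}\,\|b\|\max_{\operatorname{dist}(\lambda,\operatorname{spec}A)\le\delta}|\varphi(\lambda)|, \tag{6.10}$$

where $\lambda$ is real. This also holds trivially if $r_n=0$.

On the set in (6.10), $0.85\,\sigma_{\min}(A)\le|\lambda|\le1.15\|A\|$. The scaled Chebyshev polynomial of degree $\lfloor n/2\rfloor$ in $\lambda^2$ makes the maximum at most $2\exp(-(n-1)/(1.36\kappa))$. Take

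$$n=n_*\equiv\lceil2\kappa\ln(1/\epsilon)\rceil .$$

The maximum is then at most $4.2\,\epsilon^{1.47}$, while (6.3) and $\nu\ge21$ give $\sqrt{n+1}\le0.12\,\epsilon^{-1/4}$. The right side of (6.10) is therefore below $\epsilon\|b\|$.

Finally, $\|r_k\|\le\epsilon\|b\|$ implies $\|A^{-1}\|\|r_k\|\le\epsilon\kappa\|x\|$, which turns (6.9) into (1.5). We have proved the main result.

**Theorem 2.** *Let $A$ be symmetric and nonsingular. Apply (1.1)–(1.3), (6.1) and the zero pivot rule in the arithmetic of Section 3, with coefficient errors bounded as in (6.2).*

*(a) If $n$ steps are performed and $1000\,n^2\nu\epsilon\kappa\le1$, then (6.8) holds for $1\le k\le n$, (6.9) holds for each such $k$ with $P_k=1$, and (6.10) holds.*

*(b) If in addition $n$ is the first step with $\|r_n\|\le\epsilon\|b\|$, then*

$$\|x-x_n\|\le(154\,n+2\mu\sqrt n\,)\,\epsilon\kappa\|x\|.$$

*(c) If $1000\,n_*^2\nu\epsilon\kappa\le1$, then such a step $n\le n_*$ exists for every $b\neq 0$.*

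The resulting bound on the true residual contains a factor $\kappa$, as [12] leads one to expect. With enough precision, one step of iterative refinement removes it. Assume the hypothesis of (c), and put

$$\Omega\equiv(154\,n_*+2\mu\sqrt{n_*})\,\epsilon\kappa\le0.01 .$$

The vector $b'=\mathrm{fl}(b-Ax_n)$ differs from $b-Ax_n$ by at most $2\mu\epsilon\|A\|\|x\|$, so $\|A^{-1}b'\|\le2\Omega\|x\|$. A second run finds $A^{-1}b'$ with error at most $2\Omega^2\|x\|$. The rounded sum $x'$ of the two results satisfies

$$\|b-Ax'\|\le2\big[(\mu+1)\epsilon+\Omega^2\big]\|A\|\|x\|.$$

Thus two runs are backward stable if also $\Omega^2\le\epsilon$, again for all pivot sizes.

## 7 A numerical example

The following example is small enough for every rounding to be followed by hand. We use binary arithmetic with $\epsilon\le1/8$, rounding to nearest with ties to even, and no fused operations. Let $\Theta\ge4$ be a power of two, put $c\equiv\min(1,\epsilon\Theta/4)$, and take

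$$A=3\begin{pmatrix}1/\Theta&1\\1&c\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix},\qquad x=\frac1{3(1-c/\Theta)}\begin{pmatrix}-c\\1\end{pmatrix}.$$

Since $\|A/3\|\le1.7$ and $|\det(A/3)|\ge1-\epsilon/4$, we have $\kappa<3$. With $\tau\equiv\mathrm{fl}(1/3)$,

$$|3\tau-1|=\epsilon/2,\qquad\mathrm{fl}(3\tau)=1,\qquad\mathrm{fl}(3-3c/\Theta)=3.$$

Up to signs and powers of two, these are the only inexact operations below. All three implementations compute

$$x_1=(\tau\Theta,0)^T,\qquad r_1=(0,-\Theta)^T.$$

Their common gap is $f_1=(1-3\tau)(1,\Theta)^T$, so $\|f_1\|\ge\epsilon\Theta/2$.

*Two three-term recurrences.* The computed coefficients are $\alpha_0=3/\Theta$, $\beta_0=-3\Theta$, $\alpha_1=3c$ and $\tilde\gamma_1=3\Theta$. Then

$$r_2=0,\qquad x_2=\tau(-c,1)^T=3\tau(1-c/\Theta)\,x.$$

Both $\|x-x_2\|/\|x\|$ and $\|f_2\|$ are at most $\epsilon$, for every $\Theta$. An arbitrarily large gap has disappeared in one step. The cancellation in (2.3) is visible here:

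$$t_0^{(1)}=\frac\Theta3,\qquad t_0^{(2)}=\frac\Theta3\Big(1-\frac{\Theta}{\Theta-c}\Big)=-\frac{c}{3(1-c/\Theta)}.$$

*Three two-term recurrences.* The Hestenes–Stiefel coefficients are $\omega_j=r_j^Tr_j/p_j^TAp_j$ and $\psi_j=r_{j+1}^Tr_{j+1}/r_j^Tr_j$. We get $p_1=(\Theta^2,-\Theta)^T$, $\mathrm{fl}(Ap_1)=(0,3\Theta^2)^T$ and $\omega_1=-\tau/\Theta$. Hence

$$r_2=0,\qquad x_2=(0,\tau)^T.$$

*Rutishauser's variant.* This form [12, §8] uses the coefficients (6.1) and adds to $r_j$ and $x_j$ the increments

$$\Delta r_j:=(Ar_j+\Delta r_{j-1}\beta_{j-1})/\gamma_j,\qquad\Delta x_j:=(-r_j+\Delta x_{j-1}\beta_{j-1})/\gamma_j.$$

It computes $\Delta r_0=(-1,-\Theta)^T$, $\Delta r_1=(0,\Theta)^T$ and $\Delta x_1=(-\tau\Theta,\tau)^T$. Again $r_2=0$ and $x_2=(0,\tau)^T$.

The last two implementations therefore stop with a zero recursive residual and

$$\frac{\|x-x_2\|}{\|x\|}\ge\frac{1}{\sqrt2}\min\Big(1,\frac{\epsilon\Theta}4\Big).$$

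For $\Theta=4/\epsilon$ this exceeds $0.7$, in every precision. Neither can satisfy a bound of the form (1.5).

## 8 Conclusions

Under condition (4.6), earlier peaks do not limit the accuracy of two three-term recurrences. The local errors made at a peak are large, but later steps multiply them by correspondingly small numbers. For symmetric matrices and under (6.3), three-term CG is therefore forward stable without look-ahead, composite steps or orthogonal factorizations. The Hestenes–Stiefel and Rutishauser forms are not. The ranking found in [12] for positive definite CG can thus be reversed for indefinite matrices.

Our precision conditions are sufficient ones, and we do not claim that they are sharp. The condition in Theorem 2(c), which guarantees termination, admits only modest $\kappa$ in double precision. Parts (a) and (b) involve only the number of steps actually taken. The results concern the arrangement (1.1)–(1.3) without preconditioning. For nonsymmetric matrices they depend on the conditioning of the computed matrix $\underline J_n$, which we have not bounded in advance.

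## Bibliography

[1] R. E. Bank and T. F. Chan, *An analysis of the composite step biconjugate gradient method*, Numer. Math., 66 (1993), pp. 295–319.

[2] E. Carson, J. Liesen, and Z. Strakoš, *Towards understanding CG and GMRES through examples*, arXiv:2211.00953.

[3] E. C. Carson, M. Rozložník, Z. Strakoš, P. Tichý, and M. Tůma, *The numerical stability analysis of pipelined conjugate gradient methods: historical context and methodology*, SIAM J. Sci. Comput., 40 (2018), pp. A3549–A3580.

[4] T. Chen, *A simple stability analysis of the Lanczos algorithm in finite precision arithmetic*, arXiv:2608.21268, 2026.

[5] J. Cullum and A. Greenbaum, *Relations between Galerkin and norm-minimizing iterative methods for solving linear systems*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 223–247.

[6] J. van den Eshof and G. L. G. Sleijpen, *Inexact Krylov subspace methods for linear systems*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 125–153.

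[7] A. Forsgren and T. Odland, *On solving symmetric systems of linear equations in an unnormalized Krylov subspace framework*, arXiv:1409.4937, 2014.

[8] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.

[9] A. Greenbaum, *Estimating the attainable accuracy of recursively computed residual methods*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 535–551.

[10] A. Greenbaum, V. L. Druskin, and L. A. Knizhnerman, *On solving indefinite symmetric linear systems by means of the Lanczos method*, Comput. Math. Math. Phys., 39 (1999), pp. 350–356.

[11] M. H. Gutknecht, *Lanczos-type solvers for nonsymmetric linear systems of equations*, Acta Numerica, 6 (1997), pp. 271–397.

[12] M. H. Gutknecht, C. C. Paige, and Z. Strakoš, *Accuracy of two three-term and three two-term recurrences for Krylov space solvers*, Technical Report 764, Institute of Computer Science, Academy of Sciences of the Czech Republic, 1997.

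[13] M. H. Gutknecht and Z. Strakoš, *Accuracy of two three-term and three two-term recurrences for Krylov space solvers*, SIAM J. Matrix Anal. Appl., 22 (2000), pp. 213–229.

[14] A. V. Knyazev, *Repeated Lanczos eigenvectors as reflections in Plato's cave*, arXiv:2612.00429, 2026.

[15] C. C. Paige, *Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix*, J. Inst. Math. Appl., 18 (1976), pp. 341–349.

[16] C. C. Paige, *A useful form of unitary matrix obtained from any sequence of unit 2-norm n-vectors*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 565–583.

[17] C. C. Paige, *Accuracy of the Lanczos process for the eigenproblem and solution of equations*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 1371–1398.

[18] C. C. Paige and M. A. Saunders, *Solution of sparse indefinite systems of linear equations*, SIAM J. Numer. Anal., 12 (1975), pp. 617–629.

[19] G. L. G. Sleijpen, H. A. van der Vorst, and J. Modersitzki, *Differences in the effects of rounding errors in Krylov solvers for symmetric indefinite linear systems*, SIAM J. Matrix Anal. Appl., 22 (2000), pp. 726–751.

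[20] H. Woźniakowski, *Numerical stability of the Chebyshev method for the solution of large linear systems*, Numer. Math., 28 (1977), pp. 191–209.
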